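\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Mean-field approximation, the sign problem, and\\ partition functions of interacting fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two standard classical methods for interacting fermions are the Hartree--Fock (mean-field) approximation, which is biased, and auxiliary-field Monte Carlo, which is unbiased but has a sign problem. We show that one quantity bounds both the bias of the first and, with a new rule for population control, the cost of the second.

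For $n$ modes with an arbitrary one-body term and a two-body interaction of trace norm $T$, we approximate the partition function to \emph{relative} error $\eps$, and the Gibbs state to trace distance $\eps$, in time $(2+n/T)^{O(T)}$ up to polynomial factors. There is no assumption of weak coupling, of a unique phase, or of positive weights. For quantum spins, and for electrons with density--density interactions, the time is subexponential whenever $\|J\|_F^2=o(n)$. This is the regime in which Jain, Koehler and Risteski approximated the partition function of a classical Ising model within a factor $e^{o(n)}$, and it is optimal under randomized Gap-ETH.

We also give a fermionic form of correlation rounding. It shows that the mean-field free energy of every two-body Hamiltonian is accurate to $14\sqrt n\|J\|_F$ at every temperature, and it extends the algorithm to arbitrary two-body interactions with $\|J\|_F^2=o(n/\log^2n)$.
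\end{abstract}

\section{Introduction}

A system of $n$ fermionic modes is described by \emph{Majorana operators} $\gamma_1,\dots,\gamma_{2n}$. These are Hermitian matrices of size $2^n$ with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}$. A \emph{two-body Hamiltonian} is an operator $H=Q(h)+V(J)$, where
\[
Q(h):=\sum_{a<b}h_{ab}\,i\gamma_a\gamma_b,\qquad
V(J):=\sum_{a<b<c<d}J_{abcd}\,(i\gamma_a\gamma_b)(i\gamma_c\gamma_d),
\]
and $h,J$ are real and totally antisymmetric. We write $|h|^2:=\sum_{a<b}h_{ab}^2$ and $\|J\|_F^2:=\sum_{a<b<c<d}J_{abcd}^2$. The inverse temperature and the customary minus sign are absorbed into $H$. Thus the \emph{partition function}, \emph{free energy} and \emph{Gibbs state} are
\[
Z:=\Tr e^H,\qquad \F:=\log Z,\qquad P:=e^H/Z .
\]
This class contains lattice models of electrons, molecules in a finite basis, and quantum spin systems. It also contains the classical Ising model, whose spins are the commuting operators $s_j:=i\gamma_{2j-1}\gamma_{2j}$.

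When $J=0$ the model is solvable in polynomial time, and its Gibbs states and their limits are called \emph{Gaussian}. There are two long-established ways of using this to study $J\neq0$.
\begin{enumerate}
\item \emph{Mean-field approximation.} Write $\av{A}_\rho:=\Tr\rho A$ and $S(\rho):=-\Tr\rho\log\rho$. The Gibbs variational principle says that $\F$ is the maximum of $\av H_\rho+S(\rho)$ over all states. Generalized Hartree--Fock theory \cite{BLS} keeps only the Gaussian ones:
\[
\F^*:=\max_{\rho\text{ Gaussian}}\big[\av H_\rho+S(\rho)\big]\le\F .
\]
The optimization is non-convex, and its value is only a lower bound.

\item \emph{Auxiliary-field Monte Carlo.} Up to an additive constant, which merely rescales $Z$, every two-body Hamiltonian has a \emph{factorization}
\begin{equation}\label{eq:fact}
H=Q(h)+\sum_{k=1}^R\lambda_kQ(x_k)^2,\qquad |x_k|=1,\quad\lambda_k\in\mathbb R .
\end{equation}
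Decoupling the squares writes $e^H$ as an average of free evolutions in random fields \cite{BSS}. This is exact, but the terms have complex phases and cancel. The relative variance is typically exponential in $n$, which is known as the \emph{sign problem}.
\end{enumerate}

For classical Ising models with $\|J\|_F^2=o(n)$, Jain, Koehler and Risteski \cite{JKR} turned a proof that mean-field theory is accurate into an algorithm. It runs in time $2^{o(n)}$ and finds $Z$ within a factor $e^{o(n)}$. Here we show that a proof of this kind can also control the sign problem. The resulting algorithm applies to quantum systems, and it finds $Z$ within a factor $1\pm\eps$.

Given \eqref{eq:fact}, let $T_+$ and $T_-$ be the sums of $|\lambda_k|$ over the positive (attractive) and the negative (repulsive) terms. We call $T:=T_++T_-$ the \emph{trace norm} of the factorization. Our results are as follows.

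\begin{enumerate}
\item \textbf{A bound on the sign problem.} Put
\[
\Delta:=2+T_-+5T_+\log\Big(e+\frac{en}{T_+}\Big),
\]
where the last term is $0$ if $T_+=0$.
\begin{theorem}\label{thm:main}
Given \eqref{eq:fact} and $\eps\in(0,1)$, a classical randomized algorithm running in time $e^{O(\Delta)}\poly(n,R,|h|,1/\eps)$ returns a number $\hat Z$ and a description of a state $\hat P$ such that, with probability at least $9/10$,
\[
|\hat Z-Z|\le\eps Z\qquad\text{and}\qquad\|\hat P-P\|_1\le\eps .
\]
The expectation in $\hat P$ of any Majorana monomial can be computed within the same time bound. Moreover, $\F-\F^*\le2\Delta$.
\end{theorem}
For bounded $T$ this is a fully polynomial approximation scheme. That case includes extensive interactions which drive phase transitions, such as the reduced BCS interaction added to an arbitrary disordered one-body term. The proof is in Section~\ref{s:mc}.

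\item \textbf{Relative error in the whole mean-field regime.} Let $n_j:=(1+s_j)/2$ denote the occupation numbers.
\begin{corollary}\label{cor:models}
Let $J$ be a real symmetric matrix. Consider either
\begin{enumerate}
\item $n$ qubits with $H=\sum_\alpha h_\alpha\sigma_\alpha+\frac12\sum_{\alpha,\beta}J_{\alpha\beta}\sigma_\alpha\sigma_\beta$, where $\sigma_\alpha$ ranges over the $3n$ single-qubit Pauli operators, or
\item $n$ fermionic modes with $H=Q(h)+\frac12\sum_{i,j}J_{ij}n_in_j$.
\end{enumerate}
If $\|J\|_F^2=o(n)$, then $Z$ can be approximated to relative error $\eps$ in randomized time $2^{o(n)}\poly(|h|,1/\eps)$. If $J$ has bounded trace norm, the time is $\poly(n,|h|,1/\eps)$.
\end{corollary}
Under randomized Gap-ETH, the condition $o(n)$ cannot be relaxed to $O(n)$, and the factor $e^{O(T_-)}$ in Theorem~\ref{thm:main} is optimal (Section~\ref{s:eth}).

\item \textbf{Hartree--Fock theory at every temperature.} A general tensor $J$ may need about $n^2$ squares in \eqref{eq:fact}, so its trace norm can far exceed $\sqrt n\|J\|_F$. The Frobenius norm nevertheless controls the mean-field error.
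\begin{theorem}\label{thm:mf}
For every $H=Q(h)+V(J)$ on $n$ modes,
\[
0\le\F-\F^*\le14\sqrt n\,\|J\|_F .
\]
\end{theorem}
The bound does not involve $h$, and it is tight up to the constant once $\|J\|_F^2$ is at least of order $n$. A zero-temperature inequality of this form is due to Parekh \cite{Par}. The proof is in Section~\ref{s:mf}.

\item \textbf{Arbitrary two-body interactions.} Combining the two theorems gives the following (Section~\ref{s:general}).
\begin{theorem}\label{thm:general}
Let $H=Q(h)+V(J)$ and $\mu:=\sqrt n\|J\|_F$. With probability at least $9/10$, a classical algorithm computes
\begin{enumerate}
\item $Z$ to relative error $\eps\in(0,1)$ in time $(2n)^{O(\mu+\log(2/\eps))}\poly(|h|)$;
\item $\F$ to additive error $15\mu+1$ in time $(2+n/\mu)^{O(\mu)}\poly(n,|h|)$.
\end{enumerate}
\end{theorem}
Part (b) gives error $o(n)$ in subexponential time whenever $\|J\|_F^2=o(n)$. Part (a) is subexponential when $\|J\|_F^2=o(n/\log^2n)$, so for general tensors it falls short of the optimal regime by a factor $\log^2n$.
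\end{enumerate}

\section{Background and related work}

\subsection{The mean-field approximation}
For Ising models, Basak and Mukherjee \cite{BM} identified the regime $\|J\|_F^2=o(n)$. The error bound $O((n\|J\|_F)^{2/3})$ was proved in \cite{JKR} by correlation rounding, that is, by conditioning on a few spins until the remaining covariances are small. Eldan \cite{Eld} obtained bounds in terms of the rank and Schatten norms of $J$, and Augeri \cite{Aug} obtained $O(\sqrt n\|J\|_F)$.

For quantum spins, product-state approximations go back to Brand\~ao and Harrow \cite{BH}. For fermions, Bogolyubov Jr.\ \cite{Bog} showed that mean-field theory is asymptotically exact for interactions built from finitely many collective modes. Bounds in terms of an interaction graph appear in \cite{KZE}, and for quadratic Hamiltonians in \cite{NSZ}. The closest result to Theorem~\ref{thm:mf} is Parekh's \cite{Par}, which compares the top eigenvalue with the best Gaussian energy. We claim no novelty for the zero-temperature limit of Theorem~\ref{thm:mf}.

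The proof of Theorem~\ref{thm:mf} borrows two ideas. Reading a variance bound from the optimality conditions of a reweighting is the argmax principle of Jeronimo, Wu and Xu \cite{JWX}. Estimating a quartic expression through the square of a cubic one is used by Hastings and O'Donnell \cite{HO} and by Christiansen \cite{Chr}, who traces it to Bell.

\subsection{Algorithms for partition functions}
For quantum spins on dense or high-degree graphs, the algorithms of \cite{BCGW,Ber} approximate $\F$ to leading order. Relative-error algorithms are known in perturbative regimes, for instance at high temperature \cite{HMS} and for weakly interacting fermions \cite{CR}. They rely on expansions that do not cross a phase transition.

The closest predecessor of Theorem~\ref{thm:main} is classical. Koehler, Lee and Risteski \cite{KLR} obtain relative error for Ising models with few outlying eigenvalues, and their running time has a similar asymmetry between the two signs. For Ising models their result is generally stronger than ours, because the bulk of the spectrum costs them nothing. It uses Glauber dynamics on a positive measure, which is not available here. We know of no earlier subexponential relative-error guarantee for the models of Corollary~\ref{cor:models}.

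\subsection{Auxiliary-field Monte Carlo and the sign problem}
A general solution of the sign problem is NP-hard \cite{TW}. In practice one evolves a population of free-fermion ``walkers'' and imposes a constraint on their phases, which introduces a bias \cite{Zha,ZK}. Several parts of our algorithm come from this literature and its neighbors. Shifting the auxiliary fields is the force bias of \cite{ZK}, and centering them at the walker's own mean field appears in the stochastic mean-field schemes of \cite{CCD,JC}. Resampling is the ``go with the winners'' method \cite{AV}. Sampling terms in proportion to their norms is standard in the simulation of quantum circuits \cite{BBC,DK}.

The new ingredient is the norm. At imaginary time $t$ we weigh a walker by its \emph{Schatten $1/t$-norm}. By H\"older's inequality, this bounds everything the walker can contribute later. As in Gross's work on hypercontractivity \cite{Gro}, changing the exponent produces an entropy. The weight therefore grows at rate ``energy plus entropy'' of a Gaussian state, up to a fluctuation term, and that rate is at most $\F^*\le\F$. So the total weight can never greatly exceed the answer, which leaves little room for cancellation.

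\section{Technical tools}

Running times count arithmetic operations on real numbers. Elementary functions and matrix diagonalization are treated as polynomial-time primitives.

\subsection{Gaussian states and operators}
For $u\in\mathbb C^{2n}$ let $\gamma(u):=\sum_au_a\gamma_a$. A real orthogonal change of basis preserves the Majorana relations, $|h|$ and $\|J\|_F$. For real antisymmetric $y$ there is a basis in which $Q(y)=\sum_j\kappa_js_j$ with $\kappa_j\ge0$. In particular $\|Q(y)\|\le\sqrt n|y|$, where $\|\cdot\|$ is the operator norm. The Gaussian states are the states which in some basis have the \emph{normal form}
\begin{equation}\label{eq:normal}
\rho=\prod_{j=1}^n\frac{1+\nu_js_j}2,\qquad0\le\nu_j\le1 .
\end{equation}
They form a compact set. The invertible ones are those proportional to some $e^{Q(y)}$, with $\nu_j=\tanh\kappa_j$.

The \emph{covariance matrix} of a state is the real antisymmetric matrix $\Gamma$ given by $\av{\gamma_a\gamma_b}=\delta_{ab}-i\Gamma_{ab}$. It satisfies $\|\Gamma\|\le1$ and $|\Gamma|^2\le n$. In a Gaussian state, \emph{Wick's theorem} says that $\av{\gamma(u_1)\cdots\gamma(u_{2m})}$ is the Pfaffian of the array $(\av{\gamma(u_i)\gamma(u_j)})_{i<j}$, and that odd moments vanish (see \cite{BLS}).

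\begin{lemma}\label{lem:var}
If $\rho$ is Gaussian and $x$ is real, then $\Var_\rho Q(x)\le2|x|^2$.
\end{lemma}
\begin{proof}
By Wick's theorem the variance equals $\frac12\sum_{a,b,c,d}x_{ab}x_{cd}\av{\gamma_a\gamma_c}\av{\gamma_b\gamma_d}$. Taking real parts, this is $\frac12\sum x_{ab}x_{cd}(\delta_{ac}\delta_{bd}-\Gamma_{ac}\Gamma_{bd})$. Since $\|\Gamma\otimes\Gamma\|\le1$, it is at most $\sum_{a,b}x_{ab}^2=2|x|^2$.
\end{proof}

A \emph{Gaussian operator} of length $m$ is a product $G=c\,e^{z_1Q(x_1)}\cdots e^{z_mQ(x_m)}$, with $c\ne0$ and $z_j$ complex and $x_j$ real. We store it as this list of factors. Write $\|\cdot\|_p$ for the Schatten norm, and set
\[
\rho_p(G):=(GG^*)^{p/2}/\|G\|_p^p .
\]
\begin{lemma}\label{lem:gauss}
If $G$ is a Gaussian operator, then $\rho_p(G)$ is an invertible Gaussian state. Its covariance matrix, the norm $\|G\|_p$, and the trace of $G$ against any Majorana monomial can be computed in time $\poly(n,m)$.
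\end{lemma}
\begin{proof}
From $[Q(x),\gamma(u)]=\gamma(2ixu)$ we get
\begin{equation}\label{eq:conj}
G\gamma(u)G^{-1}=\gamma(O_Gu),\qquad O_G:=e^{2iz_1x_1}\cdots e^{2iz_mx_m}.
\end{equation}
Here $O_G^T=O_G^{-1}$ and $O_{G^*}=O_G^*$. So $O_GO_G^*$ is positive definite and its transpose is its inverse. Its logarithm is therefore Hermitian and antisymmetric, and equals $2iy$ for a real antisymmetric $y$. The operator $e^{-Q(y)}GG^*$ commutes with every $\gamma_a$, so it is a scalar. By positivity and a comparison of determinants, $GG^*=|c|^2e^{Q(y)}$. The normal form of $y$ now gives $\rho_p(G)$ and $\|G\|_p$.

For the traces, use the normal form of each $x_j$ to write $G/c$ as a product of $nm$ factors
\[
\cosh z+i\sinh z\,\gamma(u)\gamma(v)=\gamma(u)\,\gamma(u\cosh z+iv\sinh z),
\]
with $u,v$ real and orthonormal. Then apply Wick's theorem in the state $2^{-n}I$.
\end{proof}

\subsection{Schatten norms}
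We use H\"older's inequality, the fact that $\|\cdot\|_p$ is non-increasing in $p$, and the Araki--Lieb--Thirring inequality \cite{Ara}: for $A,B\succeq0$ and $r\ge1$,
\begin{equation}\label{eq:alt}
\Tr(ABA)^r\le\Tr A^rB^rA^r .
\end{equation}

\begin{lemma}\label{lem:schatten}
Let $G$ be invertible, $p\ge2$ and $\rho=\rho_p(G)$.
\begin{enumerate}
\item If $0<\theta\le1/p$, then $\|G\|_p\le e^{(1/p-\theta)S(\rho)}\|G\|_{1/\theta}$.
\item If $Y$ is Hermitian and $p\|Y\|\le1$, then $\|e^YG\|_p\le\big(1+\av Y_\rho+p\av{Y^2}_\rho\big)\|G\|_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N:=\frac12\log GG^*$. The Gibbs variational principle gives $\log\|G\|_{1/\theta}\ge\av N_\rho+\theta S(\rho)$, with equality at $\theta=1/p$. Subtracting proves the first claim.

For the second, \eqref{eq:alt} with $r=p/2$ gives
\[
\|e^YG\|_p^p=\Tr(e^YGG^*e^Y)^{p/2}\le\av{e^{pY}}_\rho\|G\|_p^p .
\]
Now use $e^w\le1+w+w^2$ for $|w|\le1$, and $w^{1/p}\le1+(w-1)/p$ for $w\ge0$.
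\end{proof}

\subsection{Factorizing the interaction}
View an antisymmetric matrix as a vector indexed by pairs $a<b$. Let $\hat J$ be the symmetric matrix on this space with entries $\hat J_{ab,cd}:=J_{abcd}$, so that $\|\hat J\|_F^2=6\|J\|_F^2$. Put
\[
(x\wedge x)_{abcd}:=2(x_{ab}x_{cd}-x_{ac}x_{bd}+x_{ad}x_{bc}).
\]
Direct expansion, together with Wick's theorem for a Gaussian state $\rho$ with covariance matrix $\Gamma$, gives
\begin{equation}\label{eq:wedge}
Q(x)^2=|x|^2+V(x\wedge x),\qquad\av{J,x\wedge x}=\av{x,\hat Jx},\qquad\av{V(J)}_\rho=\tfrac12\av{\Gamma,\hat J\,\Gamma}.
\end{equation}
The middle identity implies $\|x\wedge x\|_F^2\le6|x|^4$. If $\hat J$ has eigenvalues $\omega_k$ and orthonormal eigenvectors $x_k$, then $J=\frac16\sum_k\omega_k\,x_k\wedge x_k$. By Cauchy--Schwarz, $V(J)$ therefore has a factorization with
\begin{equation}\label{eq:crude}
R\le2n^2,\qquad T\le n\|J\|_F .
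\end{equation}

\section{Monte Carlo with Schatten weights: proof of Theorem~\ref{thm:main}}\label{s:mc}

We may assume $T>0$. The algorithm approximates $e^{H/2}$ by a sum of $M$ Gaussian operators, called \emph{walkers}, in $L$ steps of length $\tau$. The parameters are
\[
\Lambda:=1+\sqrt n|h|+4nT,\quad t_0:=\frac{T_++1}{2(n+T_++1)},\quad
L:=\Big\lceil\frac{100e^\Delta\Lambda^2}{t_0^2\eps}\Big\rceil,\quad
M:=\Big\lceil\frac{10^4Le^{2\Delta}}{\eps^2}\Big\rceil,
\]
together with $\tau:=1/(2L)$ and $\theta_j:=\max(j\tau,t_0)$. Note that $\theta_0=t_0$, $\theta_L=1/2$ and $\tau\Lambda^2\le t_0^2/200$.

We first describe how a walker $G$ branches at exponent $p$. Let $\rho:=\rho_p(G)$, $m_k:=\av{Q(x_k)}_\rho$ and $B_k:=Q(x_k)-m_k$. Then
\begin{equation}\label{eq:center}
H=H_\rho+\sum_k\lambda_kB_k^2,\qquad H_\rho:=Q(h)+\sum_k\lambda_k\big(2m_kQ(x_k)-m_k^2\big).
\end{equation}
Fix $\zeta_k$ with $\zeta_k^2=4\tau T\sgn\lambda_k$. It is real for attractive terms and imaginary for repulsive ones. The \emph{children} of $G$ are the Gaussian operators
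\[
\tfrac12e^{2\tau H_\rho}G\qquad\text{and}\qquad\frac{|\lambda_k|}{4T}\,e^{\pm\zeta_kB_k}G\quad(\lambda_k\neq0,\text{ both signs}).
\]

\begin{algorithm}[h]
\caption{\textsc{Schatten-MC}}
\begin{enumerate}
\item Start with the single walker $I$.
\item For $j=1,\dots,L$, with $p=1/\theta_j$:
\begin{enumerate}
\item List the children of all walkers at exponent $p$. Let $W_j$ be the sum of their $p$-norms.
\item Draw $M$ children independently, choosing $G'$ with probability $\|G'\|_p/W_j$. Multiply each by a positive scalar so that its $p$-norm is $W_j/M$. These are the new walkers.
\end{enumerate}
\item Let $X$ be the sum of the walkers. Return $\hat Z=\Tr XX^*$ and $\hat P=XX^*/\hat Z$.
\end{enumerate}
\end{algorithm}

The next lemma says that the children add up to the right operator, and that their norms grow at the mean-field rate.

\begin{lemma}\label{lem:branch}
Let $1\le j\le L$, let $G$ be a Gaussian operator, and let $G'$ range over its children at exponent $p=1/\theta_j$. Then:
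\begin{enumerate}
\item $\sum_{G'}G'=e^{\tau H}(I+E_G)G$ for some $E_G$ with $\|E_G\|\le5\tau^2\Lambda^2$;
\item $\displaystyle\sum_{G'}\|G'\|_{1/\theta_j}\le\|G\|_{1/\theta_{j-1}}\exp\Big(\tau\Big[\F^*+2T_-+\frac{4T_++2\tau\Lambda^2}{\theta_j}\Big]\Big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|m_k|\le\|Q(x_k)\|\le\sqrt n$, we have $\|H\|\le\Lambda$, $\|H_\rho\|\le\Lambda$ and $\|\zeta_kB_k\|^2\le4\tau\Lambda$. In particular $2\tau H_\rho$ and $\zeta_kB_k$ have norm at most $t_0\le1/p$.

The children sum to $AG$, where
\[
A=\tfrac12e^{2\tau H_\rho}+\sum_k\frac{|\lambda_k|}{2T}\cosh(\zeta_kB_k).
\]
By Taylor expansion, $A$ is within $3\tau^2\Lambda^2$ of $I+\tau H_\rho+\tau\sum_k\lambda_kB_k^2=I+\tau H$. This in turn is within $\tau^2\Lambda^2$ of $e^{\tau H}$. As $\|e^{-\tau H}\|\le5/4$, the first claim follows.

For the second claim we apply Lemma~\ref{lem:schatten}(2). The factor $e^{2\tau H_\rho}$ multiplies the $p$-norm by at most $1+2\tau\av{H_\rho}_\rho+4p\tau^2\Lambda^2$. We have $\av{B_k}_\rho=0$, and $\av{B_k^2}_\rho\le2$ by Lemmas~\ref{lem:var} and~\ref{lem:gauss}. So if $\lambda_k>0$, the factor $e^{\pm\zeta_kB_k}$ multiplies the $p$-norm by at most $1+8p\tau T$. If $\lambda_k<0$, this factor is unitary. Summing with the weights of the children,
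\[
\sum_{G'}\|G'\|_p\le\big(1+\tau\av{H_\rho}_\rho+4p\tau T_++2p\tau^2\Lambda^2\big)\|G\|_p .
\]
By \eqref{eq:center}, $\av{H_\rho}_\rho\le\av H_\rho+2T_-$. Since $0\le\theta_j-\theta_{j-1}\le\tau$, Lemma~\ref{lem:schatten}(1) gives $\|G\|_p\le e^{\tau S(\rho)}\|G\|_{1/\theta_{j-1}}$. Finally, $\av H_\rho+S(\rho)\le\F^*$ because $\rho$ is Gaussian.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $W_0:=\|I\|_{1/t_0}=2^{nt_0}$. For every outcome of the random choices and every $0\le j\le L$,
\[
W_j\le e^{j\tau\F^*+\Delta}\le Z^{j\tau}e^\Delta .
\]
\end{lemma}
\begin{proof}
Resampling preserves the sum of the norms, so Lemma~\ref{lem:branch}(2) bounds $W_j/W_{j-1}$. Also
\[
\sum_{j=1}^L\frac{\tau}{\theta_j}\le\int_0^{1/2}\frac{dt}{\max(t,t_0)}=\log\frac e{2t_0}=\log\Big(e+\frac{en}{T_++1}\Big).
\]
Therefore
\[
\log W_j-j\tau\F^*\le nt_0\log2+T_-+(4T_++2\tau\Lambda^2)\log\frac e{2t_0}.
\]
We have $nt_0\le(T_++1)/2$ and $2\tau\Lambda^2\log(e/2t_0)\le2t_0\log(e/2t_0)\le1$. So the right side is at most $\Delta$.
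\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_j$ be the sum of the walkers after step $j$, so that $X_0=I$ and $X_L=X$. By Lemma~\ref{lem:branch}(1),
\[
X_j=e^{\tau H}(X_{j-1}+D_j)+\xi_j .
\]
Here $D_j:=\sum_GE_GG$, summed over the walkers after step $j-1$, and $\xi_j$ is the error made in resampling. Given the past, $\xi_j$ has mean zero. Writing $U_j:=e^{(1/2-j\tau)H}$ and iterating,
\begin{equation}\label{eq:error}
X-e^{H/2}=\sum_{j=1}^LU_{j-1}D_j+\sum_{j=1}^LU_j\xi_j .
\end{equation}
Since $\|e^{sH}\|_{1/s}=Z^s$ and $\theta_j\ge j\tau$, H\"older's inequality gives, for every operator $Y$,
\begin{equation}\label{eq:holder}
\|U_jY\|_2\le Z^{1/2-j\tau}\|Y\|_{1/(j\tau)}\le Z^{1/2-j\tau}\|Y\|_{1/\theta_j}.
\end{equation}

We have $\|D_j\|_{1/\theta_{j-1}}\le5\tau^2\Lambda^2W_{j-1}$. By \eqref{eq:holder} and Lemma~\ref{lem:mass}, the first sum in \eqref{eq:error} has $2$-norm at most
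\[
5L\tau^2\Lambda^2e^\Delta\sqrt Z\le\eps\sqrt Z/80 .
\]
Given the past, $U_j\xi_j$ is a sum of $M$ independent operators minus its mean. By the same two facts, each of these operators has $2$-norm at most $e^\Delta\sqrt Z/M$. Hence $\E\|U_j\xi_j\|_2^2\le e^{2\Delta}Z/M$. Martingale differences are orthogonal, so
\[
\E\Big\|\sum_jU_j\xi_j\Big\|_2^2\le\frac{Le^{2\Delta}Z}M\le\frac{\eps^2Z}{10^4}.
\]
By Markov's inequality, with probability at least $9/10$ the second sum has $2$-norm at most $\eps\sqrt Z/30$. On this event $\|X-e^{H/2}\|_2\le\eps\sqrt Z/20$, and
\[
\|XX^*-e^H\|_1\le\|X-e^{H/2}\|_2\big(\|X\|_2+\sqrt Z\big)\le\eps Z/9 .
\]
This gives $|\hat Z-Z|\le\eps Z/9$ and $\|\hat P-P\|_1\le2\eps/9$. On the same event,
\[
(1-\eps/20)\sqrt Z\le\|X\|_2\le W_L\le e^{\F^*/2+\Delta}.
\]
Letting $\eps\to0$ proves $\F-\F^*\le2\Delta$.

For the running time, note that $T\le\Delta$ and $1/t_0\le2(n+1)$. So $L$ and $M$ are at most $e^{O(\Delta)}\poly(n,|h|,1/\eps)$. The algorithm handles at most $LM(2R+1)$ children, each of length at most $L$. The operator $XX^*$ is a sum of $M^2$ Gaussian operators of length $2L$. Lemma~\ref{lem:gauss} supplies all the required computations.
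\end{proof}

The algorithm never solves the non-convex problem that defines $\F^*$. That quantity enters only the analysis.

\subsection{Spins and electrons: proof of Corollary~\ref{cor:models}}
Suppose an interaction has the form $\frac12\sum_{i,j\le R}J_{ij}Q(y_i)Q(y_j)$ with $y_1,\dots,y_R$ orthonormal. Diagonalizing the matrix $J$ gives a factorization with $T=\frac12\|J\|_1\le\frac12\sqrt R\|J\|_F$, where $\|J\|_1$ is its trace norm. We always have $\Delta=O(1+T\log(2+n/T))$. So if $R=O(n)$ and $\|J\|_F^2=o(n)$, then $\Delta=o(n)$. If $\|J\|_1=O(1)$, then $e^\Delta=\poly(n)$.

In case (b), substitute $n_j=(1+s_j)/2$ and move the linear terms into $Q(h)$. The interaction then has the above form with $R=n$.

In case (a), give each qubit four Majorana operators $\eta_0,\dots,\eta_3$. Represent its Pauli operators by $-i\eta_2\eta_3$, $-i\eta_3\eta_1$ and $-i\eta_1\eta_2$. These obey the Pauli relations and commute across sites. The fermionic space, of dimension $4^n$, is thus a direct sum of $2^n$ copies of the qubit space, and the partition function is multiplied by $2^n$. Here $R=3n$. \qed

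\medskip
For example, couplings of size $O(1/d)$ on a graph of degree $d\ge2$ give $\Delta=O(n\log d/\sqrt d)$. As another example, let $c_j:=(\gamma_{2j-1}+i\gamma_{2j})/2$, and consider the reduced BCS interaction $\frac gnB^*B$ with $B=\sum_{j\le n/2}c_{2j-1}c_{2j}$. We can write $B=Q(x)+iQ(y)$ with $|x|^2,|y|^2=O(n)$. Then $B^*B$ equals $Q(x)^2+Q(y)^2$ plus a one-body term, so $T=O(|g|)$. The algorithm runs in polynomial time for every fixed $g$.

\section{Correlation rounding for fermions: proof of Theorem~\ref{thm:mf}}\label{s:mf}

Classical correlation rounding conditions on a few spins. A fermionic system has no preferred basis of modes, and a measurement changes the energy by an amount that depends on $h$. We instead reweight by a fractional power of an optimally chosen Gaussian state.

\begin{lemma}\label{lem:round}
Let $X\succ0$ and $0<t<1$. Let $\rho$ maximize $\Tr X\rho^t$ over Gaussian states. Then $\rho$ is invertible, and the state
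\[
\sigma:=\rho^{t/2}X\rho^{t/2}/\Tr X\rho^t
\]
has the same covariance matrix as $\rho$. Moreover, $\Var_\sigma Q(x)\le2|x|^2/t$ for all real $x$.
\end{lemma}
\begin{proof}
Suppose $\nu_j=1$ in \eqref{eq:normal}. Changing it to $1-2\delta$ turns the objective into $(1-\delta)^t\alpha+\delta^t\alpha'$, where $\alpha,\alpha'>0$ do not depend on $\delta$. For small $\delta>0$ this exceeds the original value $\alpha$. Hence $\rho$ is invertible.

Let $A=Q(x)$ and $s\in\mathbb R$, and put $Y:=\rho^{t/2}e^{sA}\rho^{t/2}$. By Lemma~\ref{lem:gauss} applied to $\rho^{t/2}e^{sA/2}$, the state $Y^{1/t}/\Tr Y^{1/t}$ is Gaussian. The optimality of $\rho$ and \eqref{eq:alt} give
\[
\av{e^{sA}}_\sigma=\frac{\Tr XY}{\Tr X\rho^t}\le\big(\Tr Y^{1/t}\big)^t\le\av{e^{sA/t}}_\rho^{\,t}.
\]
Equality holds at $s=0$. Comparing the first two derivatives of the logarithms there, we get $\av A_\sigma=\av A_\rho$ and $\Var_\sigma A\le t^{-1}\Var_\rho A$. Now apply Lemma~\ref{lem:var}.
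\end{proof}

Bounded variances force Wick's theorem to hold approximately. The factor $1-\nu_j$ in the next lemma is what makes the final bound independent of $h$.

\begin{lemma}\label{lem:wick}
Let $\sigma$ be a state with $\Var_\sigma Q(x)\le C|x|^2$ for all real $x$. Let $\rho$ be the Gaussian state with the same covariance matrix, and work in a basis where \eqref{eq:normal} holds. Then
\[
K_{abcd}:=\Tr[(\sigma-\rho)\gamma_a\gamma_b\gamma_c\gamma_d]
\]
is real and totally antisymmetric, and for $a\in\{2j-1,2j\}$,
\[
\sum_{b<c<d}K_{abcd}^2\le6C(1-\nu_j).
\]
\end{lemma}
\begin{proof}
The two states agree on constants and on quadratic monomials, so $K$ vanishes when two indices coincide. For distinct indices, $\gamma_a\gamma_b\gamma_c\gamma_d$ is Hermitian and antisymmetric. This proves the first claim.

Let $w$ be a real antisymmetric $3$-tensor, with $|w|^2:=\sum_{b<c<d}w_{bcd}^2$. Define the Hermitian operators
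\[
\Theta:=i\sum_{b<c<d}w_{bcd}\gamma_b\gamma_c\gamma_d,\qquad
A_b:=\tfrac12(\gamma_b\Theta+\Theta\gamma_b)=i\sum_{c<d}w_{bcd}\gamma_c\gamma_d .
\]
We claim that $\Theta^2=\sum_bA_b^2-2|w|^2$. To see this, expand both squares over pairs of triples. Two triples sharing zero or two indices contribute nothing to either side, by anticommutation. Two triples sharing exactly one index $b$ contribute equally to $\Theta^2$ and to $A_b^2$. The diagonal terms contribute $|w|^2$ to $\Theta^2$ and $3|w|^2$ to $\sum_bA_b^2$.

Put $m_b:=\av{A_b}_\sigma=\av{A_b}_\rho$ and $N:=\Theta-\gamma(m)$. The claim gives $N^2=\sum_b(A_b-m_b)^2-2|w|^2$, and hence
\[
\av{N^2}_\sigma\le\sum_b\Var_\sigma A_b\le3C|w|^2 .
\]
By Wick's theorem, $\av{\gamma_a\Theta}_\rho=\sum_b\av{\gamma_a\gamma_b}_\rho m_b$. So $\av{\gamma_aN}_\rho=0$, and
\[
\av{\gamma_aN}_\sigma=\Tr[(\sigma-\rho)\gamma_a\Theta]=i\av{w,K_a},\qquad\text{where }K_a:=(K_{abcd})_{b<c<d}.
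\]
The operator $f:=\gamma_{2j-1}+i\gamma_{2j}$ satisfies $ff^*=2(1-s_j)$. By Cauchy--Schwarz,
\[
\av{w,K_{2j-1}}^2+\av{w,K_{2j}}^2=|\av{fN}_\sigma|^2\le\av{ff^*}_\sigma\av{N^2}_\sigma\le6C(1-\nu_j)|w|^2 .
\]
Take $w=K_a$.
\end{proof}

\begin{lemma}\label{lem:energy}
In the setting of Lemma~\ref{lem:round}, suppose that $t\le1/4$. Then for $H=Q(h)+V(J)$,
\[
\left|\frac{\Tr HX\rho^t}{\Tr X\rho^t}-\av H_\rho\right|\le\sqrt{\frac{12n}t}\,\|J\|_F .
\]
\end{lemma}
\begin{proof}
The difference on the left equals $\Tr[(\sigma-\rho)\rho^{t/2}H\rho^{-t/2}]$. Work in the basis \eqref{eq:normal}. Write $\nu_j=\tanh\kappa_j$ and $\kappa(a):=\kappa_{\lceil a/2\rceil}$. By \eqref{eq:conj}, we have $\rho^{t/2}\gamma(u)\rho^{-t/2}=\gamma(Ou)$, where $O$ is block diagonal and its $j$th $2\times2$ block has norm $e^{t\kappa_j}$.

The conjugate of $Q(h)$ is again quadratic, so it contributes nothing. The conjugate of $V(J)$ contributes $-\sum_{a<b<c<d}J_{abcd}K'_{abcd}$, where $K':=(O^T)^{\otimes4}K$. We bound $K'$ block by block, and then use the AM--GM inequality and the symmetry of $K_{abcd}^2$:
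\[
\sum_{a<b<c<d}|K'_{abcd}|^2
\le\frac1{24}\sum_{a,b,c,d}e^{2t(\kappa(a)+\kappa(b)+\kappa(c)+\kappa(d))}K_{abcd}^2
\le\frac14\sum_ae^{8t\kappa(a)}\sum_{b<c<d}K_{abcd}^2 .
\]
Since $t\le1/4$, we have $e^{8t\kappa_j}\le e^{2\kappa_j}=(1+\nu_j)/(1-\nu_j)$. By Lemma~\ref{lem:wick} with $C=2/t$, the right side is at most $\frac6t\sum_j(1+\nu_j)\le12n/t$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
For $0<t\le1/4$ define
\[
g(t):=\max_{\rho\text{ Gaussian}}\log\Tr\big(e^{(1-t)H}\rho^t\big).
\]
This function is continuous by compactness. H\"older's inequality gives $g(t)\le(1-t)\F$. The choice $\rho=2^{-n}I$ gives $\liminf_{t\to0}g(t)\ge\F$.

Fix $t<1/4$ and a maximizer $\rho$. Let $X=e^{(1-t)H}$, and let $\sigma$ be as in Lemma~\ref{lem:round}. Keeping $\rho$ fixed while increasing $t$, we see that the lower right derivative of $g$ at $t$ is at least
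\[
\frac{\partial}{\partial t}\log\Tr\big(e^{(1-t)H}\rho^t\big)=-\frac{\Tr HX\rho^t}{\Tr X\rho^t}+\av{\log\rho}_\sigma .
\]
The operator $\log\rho$ is quadratic up to a constant, so $\av{\log\rho}_\sigma=-S(\rho)$. By Lemma~\ref{lem:energy}, the derivative is at least $-\F^*-\sqrt{12n/t}\,\|J\|_F$.

It follows that $g(t)+t\F^*+2\sqrt{12nt}\,\|J\|_F$ is non-decreasing on $(0,1/4]$. Comparing $t\to0$ with $t=1/4$,
\[
\F\le\tfrac34\F+\tfrac14\F^*+\sqrt{12n}\,\|J\|_F .
\]
Since $4\sqrt{12}<14$, the theorem follows.
\end{proof}

\subsection{Tightness of Theorem~\ref{thm:mf}}
On four modes, the operator $A:=c_1c_2c_3c_4+(c_1c_2c_3c_4)^*$ has the form $V(J)$ with $\|J\|_F^2=1/8$, and its top eigenvalue is $1$. In any state, $\|\Gamma\|\le1$ implies that the antisymmetric $4\times4$ matrix $(\av{c_ic_j})$ has norm at most $1/2$. Its Pfaffian then has modulus at most $1/4$. By Wick's theorem, $\av A_\rho\le1/2$ for every Gaussian $\rho$.

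Let $H$ be $\beta$ times the sum of $n/4$ copies of $A$ on disjoint modes. Then $\sqrt n\|J\|_F=\beta n/\sqrt{32}$, while for all $\beta\ge12$,
\[
\F-\F^*\ge\beta n/8-n\log2\ge\beta n/16 .
\]

\section{Arbitrary interactions: proof of Theorem~\ref{thm:general}}\label{s:general}

We may assume $J\ne0$. Recall that $\mu=\sqrt n\|J\|_F$. We split the interaction into a part of small trace norm and a part of small operator norm, using the greedy method of Frieze and Kannan \cite{FK}.

\begin{lemma}\label{lem:split}
In polynomial time one can find $J'$ with $\|J'\|_F\le\|J\|_F$ and $\|V(J')\|\le15\mu$, together with a factorization of $V(J-J')$ that has $R\le6n$ and $T\le\mu$.
\end{lemma}
\begin{proof}
Let $\delta:=\|J\|_F/\sqrt n$ and start from $J'=J$. While $\hat J'$ has an eigenvalue $\omega$ with $|\omega|>\delta$, take a unit eigenvector $x$ and subtract $\lambda\,x\wedge x$ from $J'$, where $\lambda:=\omega/6$. By \eqref{eq:wedge}, this decreases $\|J'\|_F^2$ by at least
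\[
2\lambda\omega-6\lambda^2=\omega^2/6\ge\max(\delta^2/6,\ \delta|\lambda|).
\]
So there are at most $6n$ steps, and the sum of the $|\lambda|$ is at most $\|J\|_F^2/\delta=\mu$.

At the end, \eqref{eq:wedge} gives $|\av{V(J')}_\rho|\le\delta n/2=\mu/2$ for all Gaussian $\rho$. Apply Theorem~\ref{thm:mf} to $\pm\beta V(J')$, divide by $\beta$, and let $\beta\to\infty$. This gives $\|V(J')\|\le\mu/2+14\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $H_z:=H-(1-z)V(J')$, $Z(z):=\Tr e^{H_z}$ and $b:=15\mu$. By Duhamel's formula, the derivative $Z^{(j)}(z)$ is an average of the traces
\[
\Tr\big(e^{u_0H_z}V(J')e^{u_1H_z}\cdots V(J')e^{u_jH_z}\big)
\]
over $u_i\ge0$ with $\sum_iu_i=1$. For real $z$, H\"older's inequality therefore gives
\begin{equation}\label{eq:deriv}
|Z^{(j)}(z)|\le b^jZ(z).
\end{equation}
In particular $|\log Z(z)-\F|\le b$ on $[0,1]$. Part (b) follows by applying Theorem~\ref{thm:main} to $H_0$ with $\eps=1/2$.

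For part (a) we extrapolate from small $z$. Let $m:=\lceil e^2b+\log(2/\eps)\rceil$, and let $z_i:=i/(m\sqrt n)$ for $0\le i\le m$. Let $\ell_i$ be the Lagrange basis polynomials for these nodes. By the remainder formula for interpolation and \eqref{eq:deriv},
\[
\Big|Z(1)-\sum_i\ell_i(1)Z(z_i)\Big|\le\frac{b^{m+1}e^b}{(m+1)!}Z(1)\le e^{b-m-1}Z(1)\le\frac\eps2Z(1).
\]
The coefficients satisfy
\[
\sum_i|\ell_i(1)|\le\sum_i\frac{(m\sqrt n)^m}{i!\,(m-i)!}\le(2e\sqrt n)^m .
\]
So it suffices to know each $Z(z_i)$ to relative error $\frac\eps2e^{-b}(2e\sqrt n)^{-m}$.

By Lemma~\ref{lem:split} and \eqref{eq:crude}, $H_{z_i}$ has a factorization with $R=O(n^2)$ and $T\le\mu+z_in\|J\|_F\le2\mu$. Run Theorem~\ref{thm:main} at each node $O(\log(m+1))$ times and take the median. With probability at least $9/10$ all the medians are accurate. The total time is $(2n)^{O(m)}\poly(|h|)$.
\end{proof}

\subsection{Algorithmic tightness under Gap-ETH}\label{s:eth}
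Randomized Gap-ETH asserts the following for some $c,\delta>0$. No randomized algorithm running in time $O(2^{cm})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.

\begin{proposition}
Assume randomized Gap-ETH. Then no algorithm approximates $Z$ within a factor $2$ in time $2^{o(T)}\poly(n,R)$, even if $h=0$ and $T_+=0$. Also, the first conclusion of Corollary~\ref{cor:models} fails if the hypothesis is weakened to $\|J\|_F^2=O(n)$.
\end{proposition}
\begin{proof}
The deterministic reduction in \cite[Section 7.2]{JKR} maps such a formula to a graph with $n=\Theta(m)$ vertices and $O(n)$ edges. For a suitable constant $\beta$, the free energy of $H=-\beta\sum_{\{i,j\}\in E}s_is_j$, known to within a small constant times $n$, distinguishes the two cases. This model has $\|J\|_F^2=O(n)$, and up to a constant it has both forms in Corollary~\ref{cor:models}. Since $-s_is_j=1-\big((s_i+s_j)/\sqrt2\big)^2$, it has a factorization with $T_+=0$ and $T_-=\beta|E|=O(n)$.
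\end{proof}

\section{Conclusion}
With Schatten-norm weights, the growth rate of auxiliary-field Monte Carlo is bounded by the Hartree--Fock functional plus a fluctuation term. This gives relative-error algorithms for quantum spins and for electrons with density--density interactions throughout the regime $\|J\|_F^2=o(n)$. Several questions remain open.
\begin{enumerate}
\item Can the base $2n$ in Theorem~\ref{thm:general}(a) be replaced by $2+n/\mu$? This would give relative error in subexponential time for all tensors with $\|J\|_F^2=o(n)$.
\item When $\|J\|_F=O(1)$, as for dense graphs at constant temperature, our running time is $e^{O(\sqrt n\log n)}$. Is there a polynomial-time algorithm, as there is for Ising models \cite{KLR}?
\item Does the degree-$r$ fermionic sum-of-squares relaxation approximate the top eigenvalue within $O(n\|J\|_F/\sqrt r)$, uniformly in $h$? Lemma~\ref{lem:wick} uses only low-degree positivity, but the reweighting in Lemma~\ref{lem:round} can have high degree.
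\end{enumerate}

\end{document}
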